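# Locally Closest $\ell_2$ Adversarial Examples of Bounded-Gain ReLU Networks in Smoothed Subexponential Time

Claude

*Autonomous unpublished manuscript*

## Abstract

A zero-confidence attack looks for the misclassified point nearest to a given input. On ReLU networks the global problem is NP-hard, so such attacks aim at a local optimum. We show that a little noise allows an exact local optimum to be found in subexponential time, even in a deep network.

Consider the $\ell_2$ norm and a ReLU network with $N$ units, depth $N^{o(1)}$, and polynomially bounded weights and input dimension. Suppose that the input and every bias carry independent Gaussian noise of inverse-polynomial size, and that one misclassified point within polynomial distance is known in advance. Our algorithm, DitherAttack, then finds a strict local optimum and a certificate for it, with high probability, in $2^{N^{o(1)}}$ real-arithmetic operations. The answer is exact for the given network and input, and it may lie on many kinks.

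A variant needs no input noise and takes quasi-polynomial time at fixed depth. Its answer is an exact local optimum for the given network and an input moved by an inverse-polynomial distance. Without bias noise, both tasks are PLS-hard for one hidden layer.

## 1 Introduction

White-box attacks come in two forms. A fix-perturbation attack maximizes a loss inside a ball of prescribed radius. A zero-confidence attack minimizes the radius subject to misclassification, and so measures the margin of the input. The second problem has a simple objective and a complicated feasible set. For a ReLU network, that set can consist of exponentially many polyhedra.

Zhang et al. (2019) sought a zero-confidence attack that is both fast and guaranteed to converge. Their guarantee for MarginAttack assumes that the constraint is differentiable at a local optimum, that a neighborhood of that optimum is suitably regular, and that some iterate enters the neighborhood. This leaves a basic question open: how hard is it to reach a local optimum at all?

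The question is harder than finding an approximately stationary point. Near such a point, many units can be almost at their kinks, and a decrease in distance can hide in any of exponentially many adjacent linear regions. Random noise does not obviously help. A perturbed network can still have exponentially small regions, and an optimizer that sees the perturbed parameters may be steered into them.

We show how to avoid being steered. Our results are for the $\ell_2$ norm and start from one known adversarial point. The bounds below take the input dimension, the weights, the starting distance and the inverse noise level to be polynomial in the number of units $N$.

- **Exact optimum (Thm. 1).** With noise on the input and on every bias, a strict local optimum is found in time $2^{N^{o(1)}}$ at any depth $N^{o(1)}$.
- **Exact optimum for a nearby input (Thm. 2).** With noise on the biases only, quasi-polynomial time suffices at fixed depth, if the input may be moved by an inverse-polynomial distance.
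- **Hardness (Thm. 3).** Without bias noise, both tasks are PLS-hard, even for one hidden layer.

We assume no differentiability, no lower bound on the gradient, no convexity and no constraint qualification. To our knowledge, no bound of the form $2^{N^{o(1)}}$ was known for exact local optima of deep ReLU networks in this model. The results concern complexity: the exponents are far from practical, and we do not obtain polynomial time.

Section 2 reviews earlier work. Section 3 gives the algorithm and its guarantees, Section 4 states the hardness result, and Section 5 concludes. The proofs of the theorems are in the appendix.

## 2 Related Works

DeepFool (Moosavi-Dezfooli et al., 2016), the attack of Carlini and Wagner (2017) and MarginAttack all search locally for a small perturbation. The boundary attack (Brendel et al., 2018) starts, as we do, from a known adversarial point. Croce and Hein (2018) solve the problem exactly on individual linear regions and explore nearby regions at random. None of these bounds the time needed to reach a local optimum of a ReLU network.

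The global problem is NP-hard (Katz et al., 2017; Weng et al., 2018). Soltanalian (2026) shows that exact verification over a box has no smoothed polynomial algorithm unless NP $\subseteq$ BPP, even when all parameters are perturbed.

In nonsmooth optimization, approximate Goldstein stationarity is attainable in polynomial time (Zhang et al., 2020). Getting near an approximately stationary point takes exponentially many oracle calls (Kornowski and Shamir, 2021). Griewank and Walther (2016; 2019) characterize local optimality when the active kinks are linearly independent, and give a finitely convergent method. Our certificate is a form of their condition, and of strong stationarity for complementarity constraints (Scheel and Scholtes, 2000). Nondegeneracy is known to hold generically (Spingarn and Rockafellar, 1979; Scholtes and Stöhr, 2001). We need it quantitatively, at a point that an algorithm selects.

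Our noise model is that of smoothed analysis (Spielman and Teng, 2004). Smoothed bounds for local search mainly treat finite problems whose objective is linear in the noise (Etscheid and Röglin, 2017; Angel et al., 2017; Giannakopoulos et al., 2022). Even there, improving sequences can remain superpolynomially long (Michel and Scott, 2023). In our problem the biases move the feasible set, and the constraint is neither convex nor concave in them.

Several ingredients have relatives elsewhere. Perturbing the data during a search is the noising heuristic of Charon and Hudry (1993). Our localization lemma is akin to isolation arguments (Beier and Vöcking, 2006) and to random-walk perturbation in online prediction (Devroye et al., 2013). Our union bound resembles description-length arguments in adaptive data analysis (Dwork et al., 2015). Thm. 2 uses proximal-point steps (Rockafellar, 1976).

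## 3 The DitherAttack Algorithm

Throughout, $\|\cdot\|$ is the Euclidean or the operator norm, and $z_+$ is the entrywise ReLU. We write $z_S$ for the restriction of $z$ to an index set $S$, and extend it by zeros when needed. Real arithmetic, $\exp$, $\log$ and uniform random samples have unit cost.

### 3.1 Problem Formulation

List the $N\ge2$ units in topological order, with the output last. For $x\in\mathbb R^n$, the preactivations $z=z(x;b)$ and the constraint are defined by

$$z=Ux+Wz_++b,\qquad c(x;b)=z_N, \tag{1}$$

where $W$ is strictly lower triangular. Skip connections are allowed. A point is *adversarial* if $c(x;b)\le0$. Given an input $x_0$, the zero-confidence problem is

$$\min_x\ \|x-x_0\|\quad\text{s.t.}\quad c(x;b)\le0. \tag{2}$$

The network has *gain* at most $\Lambda\ge1$ if

$$\|U\|,\quad\|W\|,\quad\|(I-WD)^{-1}\|\ \le\ \Lambda$$

for every diagonal $D$ with entries in $[0,1]$. With $L\ge1$ hidden layers and $\|U\|,\|W\|\le w$, where $w\ge2$, the Neumann series gives gain at most $2w^L$. Taking $D$ to consist of difference quotients of the ReLU shows that $z$ is $\Lambda$-Lipschitz in $b$ and $\Lambda^2$-Lipschitz in $x$.

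A *certificate* for an adversarial point $x^*$, with $z^*=z(x^*;b)$, is a vector $\lambda\in\mathbb R^N$ that satisfies, with $\mu=W^T\lambda$,

$$\begin{gathered}
x_0-x^*=U^T\lambda,\qquad \lambda_N\ge0,\qquad \lambda_Nz^*_N=0,\\
\text{and for }i<N:\qquad \lambda_i=\mu_i\mathbf 1\{z_i^*>0\}\ \text{ if }z_i^*\ne0,\qquad 0\le\lambda_i\le\mu_i\ \text{ if }z^*_i=0.
\end{gathered}\tag{3}$$

Note that $\mu_N=0$ always. A certificate proves strict local optimality. Indeed, let $x$ be adversarial and close enough to $x^*$ that the nonzero entries of $z^*$ keep their signs. By Eq. (1),

$$(x_0-x^*)^T(x-x^*)=\sum_i\Big[\lambda_i(z_i-z_i^*)-\mu_i\big((z_i)_+-(z_i^*)_+\big)\Big].$$

Every summand is nonpositive by Eq. (3). Hence $\|x-x_0\|^2\ge\|x^*-x_0\|^2+\|x-x^*\|^2$.

### 3.2 The DitherAttack Procedure

The procedure works with trial parameters $\theta=(v,b)$, where $v$ plays the role of the input. Let $Q$ be the size parameter of Thm. 1 below, and let $C_0$ be a large absolute integer. Let $J\ge3$ be the least integer with $40^{(J-1)(J-2)/2}>N$. Put

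$$\varepsilon_j=Q^{-C_040^j},\quad \delta_j=\varepsilon_j^6,\quad T_j=\varepsilon_j^{-8},\quad d_j=\varepsilon_j^9,\quad r_j=\varepsilon_j^{10},\quad\alpha=\varepsilon_{J+1}.$$

We define routines $\mathrm{Search}_j(x,\theta)$ for levels $j=1,\dots,J+1$, using three moves.

**Descent Move.** This move is the whole of $\mathrm{Search}_{J+1}$. Replace the ReLU in Eq. (1) by the softplus $\phi(t)=\omega\log(1+e^{t/\omega})$ with $\omega=\alpha^5$, and call the resulting preactivations $\tilde z$. Starting at $x$, decrease

$$G(y)=\tfrac12\|y-v\|^2+\alpha^{-2}\phi(\tilde z_N(y))$$

by gradient and negative-curvature steps. Return a point $y$ with

$$G(y)\le G(x),\qquad\|\nabla G(y)\|\le\alpha,\qquad\nabla^2G(y)\succeq-I. \tag{4}$$

For $j\le J$, the routine $\mathrm{Search}_j(x,(v,b))$ draws $\tau$ uniformly from $\{0,\dots,T_j-1\}$ and sets $x^{(0)}=x$, $w^{(0)}=0$. It performs the next two moves for $t=0,\dots,\tau$ and returns $y^{(\tau)}$.

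**Dither Move.** Draw $\zeta^{(t)}$ uniformly from $[-r_j,r_j]^{n+N}$ and compute

$$y^{(t)}=\mathrm{Search}_{j+1}\Big(x^{(t)},\ \big(v+w^{(t)},\ b-(t+\tfrac12)d_je_N\big)+\zeta^{(t)}\Big).$$

The slow decrease of the output bias keeps earlier points adversarial when the dither changes.

**Walk Move.** Draw $\xi^{(t)}$ uniformly from $\{\pm1\}^n$. Set $w^{(t+1)}=w^{(t)}+\delta_j\xi^{(t)}$ if $\|w^{(t)}\|\le\varepsilon_j$, and $w^{(t+1)}=w^{(t)}$ otherwise. Let $x^{(t+1)}$ be whichever of $x$, $x^{(t)}$, $y^{(t)}$ is closest to $v+w^{(t+1)}$.

The *displacement* of a call is the parameter of its last descent move minus its own parameter. It depends only on the random draws, and not on the network or the points visited. This lets us start the search so that it ends exactly at the given instance.

> **Algorithm 1: DitherAttack**
>
> **Input:** the network $(U,W,b)$, the input $x_0$, and an adversarial point $x_a$.
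>
> 1. Make all random draws of $\mathrm{Search}_1$ and compute its displacement $\Delta$.
> 2. With these draws, compute $y=\mathrm{Search}_1(x_a,(x_0,b)-\Delta)$.
> 3. Let $S=\{i:|z_i(y;b)|\le2\varepsilon_J\}$, and define
> $$D_S=\mathrm{diag}\big(\mathbf 1\{i\notin S,\ z_i(y;b)>0\}\big),\quad H=(I-WD_S)^{-1},\quad A=\text{rows }S\text{ of }HU. \tag{5}$$
> 4. Solve $x^*+A^T\pi=x_0$, $\ Ax^*+(Hb)_S=0$ for $x^*\in\mathbb R^n$ and $\pi\in\mathbb R^S$.
> 5. Return $x^*$ and $\lambda^*=H^T\pi$ if $x^*$ is adversarial and Eq. (3) holds. Otherwise report failure.

### 3.3 How DitherAttack Works

Step 4 can succeed only if the units are clearly divided into those on a kink and those away from one. Sort the units by the size of $|z_i|$ at the output $y$, and let $m_j$ count those between roughly $\varepsilon_{j+1}$ and $\varepsilon_j$. We want one of these bands to be empty.

A unit in band $j+1$ satisfies two conditions at once. Its preactivation is almost zero compared with the dither $r_j$. It is nevertheless off its kink, so its multiplier is also determined. That is one equation too many, and $k$ such units force the dither close to a subspace of codimension $k$.

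There are exponentially many such subspaces, so a plain union bound fails. The walk moves repair this. They ensure that $y$ is known to within $\varepsilon_j$ *before* the last dither of level $j$ is drawn. All coarser units are then already determined, and only about $(2N)^{m_j+m_{j+1}}$ subspaces remain possible.

Comparing this count with the probability of each subspace gives $m_{j+1}\le m_j/40^j$. The bands are therefore empty after $O(\sqrt{\log N})$ levels.

### 3.4 The Convergence Guarantee

**Theorem 1.** *Let $\sigma,p\in(0,1]$ and $R\ge1$. Fix any weights $U,W$, mean bias $\bar b$ and mean input $\bar x_0$, and assume the following.*

1. *(Bounded Gain) The network has gain at most $\Lambda$.*
2. *(Noisy Biases) $b\sim\mathcal N(\bar b,\sigma^2I_N)$.*
3. *(Noisy Input) $x_0\sim\mathcal N(\bar x_0,\sigma^2I_n)$, independently of $b$.*
4. *(Known Adversarial Point) A point $x_a$, fixed before the noise is drawn, satisfies $\|x_a-\bar x_0\|\le R$ and $\Pr[c(x_a;b)>0]\le p_0$.*

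*Let $Q=\lceil4nN\Lambda R/(\sigma p)\rceil$. With probability at least $1-p-p_0$, DitherAttack returns a strict local optimum $x^*$ of Eq. (2) with a certificate, and $\|x^*-x_0\|\le\|x_a-x_0\|+1/Q$. On this event, the number of operations is at most*

$$Q^{\,2^{O(\sqrt{\log N})}}.$$

**Theorem 2.** *Keep assumptions 1, 2 and 4, and let $x_0=\bar x_0$ be any fixed input. Let $\gamma\in(0,1]$ and $Q=\lceil4nN\Lambda R/(\sigma p\gamma)\rceil$. With probability at least $1-p-p_0$, a variant of DitherAttack returns, within $Q^{O(\log^3N)}$ operations, an input $x_0'$ with $\|x_0'-x_0\|\le\gamma$ and a certified strict local optimum of Eq. (2) for the input $x_0'$ and the given bias $b$.*

We make three remarks. First, depth enters only through the gain. With $L$ layers and all other parameters polynomial in $N$, Thm. 1 gives time $\exp(L\cdot N^{o(1)})$ and Thm. 2 gives $\exp(O(L\log^4N))$.

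Second, the algorithm is given $\sigma$, $\Lambda$, $R$ and the realized instance. It never sees the means. Its own perturbations cancel, so the answer in Thm. 1 has no backward error.

Finally, optimality is local. The certificate says nothing about distant adversarial points, and $\|x^*-x_0\|$ is only an upper bound on the global margin.

### 3.5 Additional Implementation Details

**Several Classes.** Let $l_0$ be the logit of the true class and $l_1,\dots,l_{C-1}$ the others, each with its own noisy bias. For $2\le k<C$, add the unit $g_k=l_k-l_1-\sum_{1<i<k}(g_i)_+$. Then $\max_{k\ge1}l_k=l_1+\sum_k(g_k)_+$, so the non-targeted constraint $l_0-\max_{k\ge1}l_k$, with any fixed offset, has the form of Eq. (1).

Conditioned on the bias of $l_1$, the biases of the new units and of the output are independent Gaussians. The gain grows by only a polynomial amount, because in any linearization each partial sum is a convex combination of the previous one and $l_k-l_1$. Both theorems therefore cover non-targeted attacks.

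**Scope.** Every unit needs its own bias noise, so biases shared across convolutional positions are not covered. We do not treat box constraints or other norms.

## 4 Bias Noise Is Needed

PLS is the class of local search problems with polynomial-time improving steps. Finding a locally maximal cut under single-vertex moves is complete for it (Schäffer and Yannakakis, 1991).

**Theorem 3.** *From a graph with positive integer weights one can construct, in polynomial time, a one-hidden-layer ReLU network of polynomial gain, a point $\bar x_0$, and an adversarial point at distance $4$ from it, with the following property. For every $x_0$ with $\|x_0-\bar x_0\|\le1$, every local optimum of Eq. (2) encodes a locally maximal cut in the signs of its coordinates.*

Thus neither input noise alone nor the freedom to move the input removes PLS-hardness.

## 5 Conclusion

For ReLU networks of polynomial gain with noisy biases and a noisy input, a certified locally closest $\ell_2$ adversarial example can be found from a known adversarial point in time $2^{N^{o(1)}}$. The regular neighborhood that earlier guarantees assume is replaced by a nondegenerate point that the algorithm reaches by itself. Whether polynomial time is possible remains open, as does the $\ell_\infty$ case.

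## References

- Angel, Bubeck, Peres, Wei. Local max-cut in smoothed polynomial time. STOC, 2017.
- Beier, Vöcking. Typical properties of winners and losers in discrete optimization. SIAM J. Comput., 2006.
- Brendel, Rauber, Bethge. Decision-based adversarial attacks. ICLR, 2018.
- Carlini, Wagner. Towards evaluating the robustness of neural networks. IEEE S&P, 2017.
- Charon, Hudry. The noising method. Oper. Res. Lett., 1993.
- Croce, Hein. A randomized gradient-free attack on ReLU networks. arXiv:1811.11493, 2018.
- Devroye, Lugosi, Neu. Prediction by random-walk perturbation. COLT, 2013.
- Dwork, Feldman, Hardt, Pitassi, Reingold, Roth. Generalization in adaptive data analysis and holdout reuse. NeurIPS, 2015.
- Etscheid, Röglin. Smoothed analysis of local search for the maximum-cut problem. ACM Trans. Algorithms, 2017.
- Giannakopoulos, Grosz, Melissourgos. On the smoothed complexity of combinatorial local search. arXiv:2211.07547, 2022.
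- Griewank, Walther. First- and second-order optimality conditions for piecewise smooth objective functions. Optim. Methods Softw., 2016.
- Griewank, Walther. Finite convergence of an active signature method to local minima of piecewise linear functions. Optim. Methods Softw., 2019.
- Katz, Barrett, Dill, Julian, Kochenderfer. Reluplex. CAV, 2017.
- Kornowski, Shamir. Oracle complexity in nonsmooth nonconvex optimization. NeurIPS, 2021.
- Michel, Scott. Superpolynomial smoothed complexity of 3-FLIP in Local Max-Cut. arXiv:2310.19594, 2023.
- Moosavi-Dezfooli, Fawzi, Frossard. DeepFool. CVPR, 2016.
- Rockafellar. Monotone operators and the proximal point algorithm. SIAM J. Control Optim., 1976.
- Schäffer, Yannakakis. Simple local search problems that are hard to solve. SIAM J. Comput., 1991.
- Scheel, Scholtes. Mathematical programs with complementarity constraints. Math. Oper. Res., 2000.
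- Scholtes, Stöhr. How stringent is the linear independence assumption for mathematical programs with complementarity constraints? Math. Oper. Res., 2001.
- Soltanalian. Random parameter noise does not make exact ReLU verification easy. arXiv:2607.14375, 2026.
- Spielman, Teng. Smoothed analysis of algorithms. J. ACM, 2004.
- Spingarn, Rockafellar. The generic nature of optimality conditions in nonlinear programming. Math. Oper. Res., 1979.
- Weng et al. Towards fast computation of certified robustness for ReLU networks. arXiv:1804.09699, 2018.
- Zhang, Chang, Yu, Qian. An efficient and margin-approaching zero-confidence adversarial attack. arXiv:1910.00511, 2019.
- Zhang, Lin, Jegelka, Sra, Jadbabaie. Complexity of finding stationary points of nonconvex nonsmooth functions. ICML, 2020.

## Appendix

We write $O_Q(a)$ for a scalar or vector of norm at most $Q^Ca$, where $C$ is an absolute constant that does not depend on $C_0$ or on the level. We choose $C_0$ last, large enough to absorb these factors. After a translation, $x_a=0$.

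### A Proving Thm. 1

The first lemma describes the descent move.

**Lemma 1.1.** *Let $\alpha\le Q^{-C_0}$, $c(x;b)\le0$ and $\|x-v\|\le3Q$. The descent move takes $\alpha^{-O(1)}$ operations. Let $y$ be its output and $z=z(y;b)$. There is a vector $\lambda$, with $\mu=W^T\lambda$, such that:*

*(a) $\|y-v\|\le\|x-v\|+\alpha$ and $c(y;b)\le\alpha$.*

*(b) $\|y-v+U^T\lambda\|\le\alpha$ and $\lambda_N\ge0$. If $|z_i|>\alpha$, then $|\lambda_i-\mu_i\mathbf 1\{z_i>0\}|\le\alpha$.*

*(c) Let $S\supseteq\{i:|z_i|\le\alpha\}$, and define $A$ by Eq. (5). Suppose $AA^T\succeq\alpha I$, and $|\lambda_i|,|\mu_i-\lambda_i|\ge\sqrt\alpha$ for all $i\in S$. Then $0<\lambda_i<\mu_i$ for all $i\in S\setminus\{N\}$.*

*Proof.* Let $D=\mathrm{diag}(\phi'(\tilde z))$. The derivatives of $\tilde z$ in a direction $u$ satisfy, with entrywise products,

$$(I-WD)\tilde z'=Uu,\quad(I-WD)\tilde z''=W(\phi''\tilde z'^2),\quad(I-WD)\tilde z'''=W(\phi'''\tilde z'^3+3\phi''\tilde z'\tilde z'').$$

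So the second and third derivatives of $G$ are bounded by some $K=\alpha^{-O(1)}$.

If $\|\nabla G\|>\alpha$, a gradient step lowers $G$ by at least $\alpha^2/(2K)$. If $\nabla^2G\not\succeq-I$, take a unit direction of curvature at most $-1/2$, oriented so that its inner product with the gradient is nonpositive. A step of length $1/K$ along it lowers $G$ by at least $1/(12K^2)$.

Since $0\le\phi(t)-t_+\le\omega$, we have $\tilde z=z+O_Q(\omega)$ everywhere. Hence $0\le G(x)\le\frac12\|x-v\|^2+O_Q(\alpha^3)$, and Eq. (4) is reached in $\alpha^{-O(1)}$ steps. Applying $G(y)\le G(x)$ to each of the two terms of $G$ gives (a).

At $y$, put $\lambda=\alpha^{-2}D_{NN}(I-WD)^{-T}e_N$. Then $\lambda_i=D_{ii}\mu_i$ for $i<N$, and $\lambda_N=\alpha^{-2}D_{NN}$. Let $a_i^T$ be the rows of $\tilde A=(I-WD)^{-1}U$. The derivative formulas give

$$\nabla G=y-v+U^T\lambda,\qquad\nabla^2G=I+\sum_{i<N}\mu_i\phi''(\tilde z_i)a_ia_i^T+\alpha^{-2}\phi''(\tilde z_N)a_Na_N^T.$$

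If $|z_i|>\alpha$, then $D_{ii}$ is within $\exp(-\alpha^{-4}/2)$ of $\mathbf 1\{z_i>0\}$. For $i=N$ this case means $z_N<-\alpha$, by (a). As $\mu=O_Q(\alpha^{-2})$, (b) follows.

For (c), take rows $S$ of the identity $HU=(I-HW(D-D_S))\tilde A$. The entries of $D-D_S$ outside $S$ are exponentially small. So $A$ differs by at most $\alpha$ from $P\tilde A_S$, where $\tilde A_S$ consists of rows $S$ of $\tilde A$ and $P$ is square with norm $O_Q(1)$. Therefore $\tilde A_S$ has a right inverse of norm $O_Q(\alpha^{-1/2})$.

Suppose $\mu_i<0$ for some $i\in S\setminus\{N\}$. Choose $u=O_Q(\alpha^{-1/2})$ with $a_i^Tu=1$ and $a_l^Tu=0$ for all other $l\in S$. One of $D_{ii}$ and $1-D_{ii}$ is at least $1/2$, so

$$|\mu_i|\phi''(\tilde z_i)=\frac{|\mu_i|D_{ii}(1-D_{ii})}{\omega}\ge\frac{\min(|\lambda_i|,|\mu_i-\lambda_i|)}{2\omega}\ge\frac{\sqrt\alpha}{2\omega}.$$

The Hessian terms outside $S$ are exponentially small. Hence $u^T\nabla^2G\,u\le2\|u\|^2-\sqrt\alpha/(2\omega)<-\|u\|^2$, which contradicts Eq. (4). Thus $\mu_i\ge0$, and $\lambda_i=D_{ii}\mu_i\ne0$ with $0<D_{ii}<1$ gives the claim. ∎

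In Lemmas 1.2, 1.3 and 1.5, we run $\mathrm{Search}_1$ from the point $0$, with a *fixed* parameter that satisfies $\|v\|\le2Q$ and $c(0;b)\le0$.

**Lemma 1.2.** *All points and trial inputs are $O_Q(1)$. Every call $\mathrm{Search}_j(x,(v,b))$ starts with $c(x;b)\le0$. Its displacement has norm at most $4\varepsilon_j$, and its output satisfies $\|y-v\|\le\|x-v\|+5\varepsilon_j$.*

*Proof.* We always have $\|w^{(t)}\|\le2\varepsilon_j$, and $x^{(t)}$ is at least as close to $v+w^{(t)}$ as $x$ is. So passing from level $j$ to level $j+1$ increases $\|v\|$ and $\|x-v\|$ by at most $3\varepsilon_j$. Both therefore stay below $3Q$.

By induction from level $J+1$ upward, the displacement has norm at most

$$2\varepsilon_j+T_jd_j+O_Q(r_j)+4\varepsilon_{j+1}\le4\varepsilon_j.$$

We use the same induction to show that if a call starts at an adversarial point, then so do all calls below it, and the distance bound holds. At level $J+1$ this is Lemma 1.1(a).

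At level $j$, suppose $x^{(t)}$ is adversarial for the bias $b-td_je_N$, as it is for $t=0$. The dither move lowers $c$ by $d_j/2$ and perturbs it by $O_Q(r_j)$. So the inner call starts at an adversarial point. Its output has $c\le\alpha$ at the bias of its last descent move. Hence

$$c\big(y^{(t)};\,b-(t+1)d_je_N\big)\le\alpha+O_Q(\varepsilon_{j+1}+r_j)-d_j/2<0.$$

All three candidates for $x^{(t+1)}$ are thus adversarial for $b-(t+1)d_je_N$. Finally, the triangle inequality gives

$$\|y^{(\tau)}-v\|\le\|x-v\|+2\|w^{(\tau)}\|+O_Q(r_j)+5\varepsilon_{j+1}\le\|x-v\|+5\varepsilon_j.\qquad∎$$

Call the last call at each level *terminal*. All terminal calls return the same point $y$. For the terminal call at level $j\le J$, let $\bar x_j=x^{(\tau)}$, and write the parameter of its last inner call as

$$\theta_j=(v_j,b_j)=(\bar v_j,\bar b_j)+\zeta^{(\tau)}.$$

Reveal the random draws in order of execution, and let $\mathcal G_j$ be the history just before this $\zeta^{(\tau)}$ is drawn. Given $\mathcal G_j$, the quantities $\bar x_j,\bar v_j,\bar b_j$ are fixed, and $\theta_j$ is uniform on a cube of half-width $r_j$.

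From now on, $\theta=(v,b)=\theta_J$ denotes the parameter of the last descent move, and $z,\lambda,\mu$ are as in Lemma 1.1 for that move. By Lemma 1.2,

$$\|\theta-\theta_j\|\le4\varepsilon_{j+1}. \tag{6}$$

**Lemma 1.3.** *For each $j\le J$, we have $\mathbb E\|y-\bar x_j\|=O_Q(\varepsilon_j^2)$.*

*Proof.* Condition on the arguments of the terminal call at level $j$. Let its loop run for all $T_j$ steps, independently of $\tau$. Write $v^{(t)}$ for its input plus $w^{(t)}$, and put

$$u^{(t)}=y^{(t)}-x^{(t)},\qquad\Phi_t(x)=\tfrac12\|x\|^2-x^Tv^{(t)}.$$

The function $\Phi_t$ orders points by their distance to $v^{(t)}$. Lemma 1.2, applied to the inner call, gives $\Phi_t(y^{(t)})\le\Phi_t(x^{(t)})+\eta$ for a deterministic $\eta=O_Q(r_j)$. By the choice of $x^{(t+1)}$,

$$\Phi_{t+1}(x^{(t+1)})\le\Phi_{t+1}(x^{(t)})+\eta-\Big((v^{(t+1)}-v^{(t)})^Tu^{(t)}\Big)_+.$$

The increment of $v^{(t)}$ is drawn after $x^{(t)}$ and $y^{(t)}$ are known, and has conditional mean zero. Hence $\mathbb E\Phi_{t+1}(x^{(t)})=\mathbb E\Phi_t(x^{(t)})$. Also, for a uniform sign vector $\xi$ and a fixed $u$, Jensen's inequality gives $\mathbb E(\xi^Tu)_+=\frac12\mathbb E|\xi^Tu|\ge\frac12\|u\|_\infty$.

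Sum over $t$ and use $\Phi_t(x^{(t)})=O_Q(1)$. This gives

$$\frac1{T_j}\sum_{t<T_j}\mathbb E\Big[\|u^{(t)}\|\,\mathbf 1\{\|w^{(t)}\|\le\varepsilon_j\}\Big]=O_Q\Big(\frac1{\delta_jT_j}+\frac{r_j}{\delta_j}\Big)=O_Q(\varepsilon_j^2).$$

The walk is a martingale, so $\Pr[\|w^{(t)}\|>\varepsilon_j]\le nT_j\delta_j^2/\varepsilon_j^2=n\varepsilon_j^2$. Since $u^{(t)}=O_Q(1)$, the indicator can be dropped. The lemma follows because $y-\bar x_j=u^{(\tau)}$. ∎

We now make the count of equations from Section 3.3 precise. A *type* is a triple $(S,E,s)$ with $E\subseteq S\subseteq\{1,\dots,N\}$, where $s\in\{0,1\}^N$ vanishes on $S\setminus E$. With $D_s=\mathrm{diag}(s)$, define the linear subspace

$$\mathbb L(S,E,s)=\Big\{\big(x'+U^T\lambda',\ z'-WD_sz'-Ux'\big)\ :\ x'\in\mathbb R^n,\ \ z'_S=0,\ \ \lambda'_i=s_i(W^T\lambda')_i\ \text{ for }i\notin S\setminus E\Big\}.$$

**Lemma 1.4.**

*(a) $\mathbb L(S,E,s)$ has codimension at least $|E|$ in $\mathbb R^{n+N}$.*

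*(b) Let $y,b,\lambda$ be arbitrary and $z=z(y;b)$. Suppose that $s_i=\mathbf 1\{z_i>0\}$ outside $S$, that $|z_i|\le a_1$ on $S$, and that $|\lambda_i-s_i(W^T\lambda)_i|\le a_2$ outside $S\setminus E$. Then $\mathbb L(S,E,s)$ contains a point of the form $\big(y+U^T\lambda+O_Q(a_2),\ b+O_Q(a_1)\big)$.*

*(c) Let $\vartheta$ be uniform on an axis-parallel box in $\mathbb R^d$, and fix an affine subspace of codimension at least $k$. The probability that some point of the subspace is within $a$ half-widths of $\vartheta$ in every coordinate is at most $(da)^k$.*

*Proof.* (a) The matrix $I-D_sW^T$ is invertible, so $\lambda'$ ranges over a space of dimension $|S|-|E|$. The vectors $x'$ and $z'$ contribute $n$ and $N-|S|$ dimensions. The total is $n+N-|E|$.

(b) Take $x'=y$, and let $z'$ be $z$ with its entries in $S$ set to zero. Then $D_sz'=z'_+$, so the second component is $b+O_Q(a_1)$. Let $e$ be $(I-D_sW^T)\lambda$ with its entries in $S\setminus E$ set to zero. The vector $\lambda'=\lambda-(I-D_sW^T)^{-1}e$ satisfies the required equations. By the gain bound, $\lambda'=\lambda+O_Q(a_2)$.

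(c) Rescale the box to $[-1,1]^d$. Let $P$ have $k$ orthonormal rows normal to the subspace. By the Cauchy–Binet formula, some $k\times k$ minor of $P$ has absolute value at least $d^{-k/2}$. Conditioned on the other $d-k$ coordinates, $P\vartheta$ has density at most $2^{-k}d^{k/2}$. The event confines $P\vartheta$ to a cube of side $2a\sqrt d$. ∎

Define

$$S_j=\{i:|z_i(\bar x_j;\bar b_j)|\le\varepsilon_j\},$$

which is determined by $\mathcal G_j$. Let $\mathcal E$ be the event that $\|y-\bar x_j\|\le\varepsilon_j^{3/2}$ for all $j\le J$. By Lemma 1.3 and Markov's inequality, it fails with probability $O_Q(\varepsilon_1^{1/2})$.

On $\mathcal E$, we have $\|z-z(\bar x_j;\bar b_j)\|\le\varepsilon_j/2$. Therefore

$$|z_i|\le2\varepsilon_j\ \text{ for }i\in S_j,\qquad|z_i|>\varepsilon_j/2\ \text{ for }i\notin S_j. \tag{7}$$

Outside $S_j$, the signs of $z$ equal those of $z(\bar x_j;\bar b_j)$, which are determined by $\mathcal G_j$. Eq. (7) also gives $S_{j+1}\subseteq S_j$. Put $m_j=|S_j\setminus S_{j+1}|$.

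**Lemma 1.5.** *Except with probability $O_Q(\varepsilon_1^{1/2})$, the event $\mathcal E$ holds and $S_{J-1}=S_J$.*

*Proof.* Fix $j\le J-2$. On $\mathcal E$, consider the type with $S=S_{j+1}$, $E=S_{j+1}\setminus S_{j+2}$, and $s_i=\mathbf 1\{z_i>0\}$ outside $S_{j+2}$.

By Eq. (7) and Lemma 1.1(b), Lemma 1.4(b) applies with $a_1=2\varepsilon_{j+1}$ and $a_2=\alpha$. Since $y+U^T\lambda$ is within $\alpha$ of $v$, Eq. (6) shows that $\theta_j$ is within $O_Q(\varepsilon_{j+1})=O_Q(\varepsilon_j^{30}r_j)$ of $\mathbb L(S,E,s)$.

Now condition on $\mathcal G_j$. Consider the types with $S\subseteq S_j$, $|S_j\setminus S|=m$ and $|E|=k$, whose signs outside $S_j$ are those of $z(\bar x_j;\bar b_j)$. There are at most $(2N)^{m+k}$ of them. By Lemma 1.4(a) and (c), $\theta_j$ is that close to any one of their subspaces with probability at most $\varepsilon_j^{4k}$.

Since $(2N)^{40^j}\le1/\varepsilon_j$, the total probability over all $k\ge1$ and $m\le\min(N,40^jk)$ is at most

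$$\sum_{k\ge1}(N+1)\,\varepsilon_j^{-2k}\,\varepsilon_j^{4k}\le2\varepsilon_j.$$

Outside this event, and on $\mathcal E$, either $m_{j+1}=0$ or $m_j>40^jm_{j+1}$. In both cases $m_{j+1}\le m_j/40^j$. Applying this for all $j\le J-2$ gives

$$m_{J-1}\le N\cdot40^{-(J-1)(J-2)/2}<1.\qquad∎$$

*Proof of Thm. 1.* **The starting parameter.** Given the random draws, $\Delta$ is a fixed vector of norm at most $4\varepsilon_1$. Shifting the Gaussian vector $(x_0,b)$ by it changes its law by at most $4\varepsilon_1/\sigma$ in total variation.

At this cost in probability, we may assume that the starting parameter has the law in assumptions 2 and 3 and is independent of the draws. The instance to be solved is then the terminal parameter $\theta=(v,b)$. Except with probability $p_0+n/Q^2$, the starting input has norm at most $2Q$ and the point $0$ is adversarial for the starting bias. Condition on such a start, so that the lemmas apply.

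Work on the event of Lemma 1.5, and put $\varepsilon=\varepsilon_{J-1}$. By Eq. (7), step 3 of Algorithm 1 selects $S=S_{J-1}$. Thus $S$, $H$ and $A$ coincide with quantities determined by $\mathcal G_{J-1}$. Given $\mathcal G_{J-1}$, the parameter $\theta_{J-1}$ is uniform on a cube of half-width $\varepsilon^{10}$.

The vector $z_+-D_Sz$ is supported on $S=S_J$, so Eq. (1) gives

$$z=H(Uy+b)+O_Q(\varepsilon^{40}),\qquad Ay+(Hb)_S=O_Q(\varepsilon^{40}). \tag{8}$$

**The active kinks are independent.** Suppose a unit vector $u\in\mathbb R^S$ has $\|A^Tu\|\le\varepsilon^{11}$. It can be chosen as a function of $\mathcal G_{J-1}$. By Eqs. (6) and (8), $(H^Tu)^Tb_{J-1}=O_Q(\varepsilon^{11})$. Moreover, $\|H^Tu\|\ge1/(1+\Lambda)$.

So $\theta_{J-1}$ is within $O_Q(\varepsilon^{11})$ of a fixed hyperplane. By Lemma 1.4(c), this has probability $O_Q(\varepsilon)$. We may therefore assume $AA^T\succeq\varepsilon^{22}I$.

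**The multipliers are strictly admissible.** Suppose $|\lambda_i-s_i\mu_i|\le\varepsilon^{11}$ for some $i\in S$ and $s_i\in\{0,1\}$. Apply Lemma 1.4 with $E=\{i\}$. It puts $\theta_{J-1}$ within $O_Q(\varepsilon^{11})$ of one of at most $2N$ proper subspaces determined by $\mathcal G_{J-1}$. This also has probability $O_Q(\varepsilon)$.

Otherwise, Lemma 1.1(b) and (c) give

$$\varepsilon^{11}\le\lambda_i\le\mu_i-\varepsilon^{11}\ \text{ for }i\in S\setminus\{N\},\qquad\lambda_N\ge\varepsilon^{11}\ \text{ if }N\in S. \tag{9}$$

**The linear solve is exact.** Lemma 1.1(b) gives $(I-D_SW^T)\lambda=\lambda_S+O_Q(\alpha)$. Hence

$$\lambda=H^T\lambda_S+O_Q(\alpha),\qquad y+A^T\lambda_S=v+O_Q(\alpha). \tag{10}$$

The system in step 4 has a unique solution, since $A$ has full row rank. Subtracting it from Eqs. (8) and (10) yields

$$(y-x^*)+A^T(\lambda_S-\pi)=O_Q(\varepsilon^{40}),\qquad A(y-x^*)=O_Q(\varepsilon^{40}).$$

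Multiply the first equation by $A$ and use $AA^T\succeq\varepsilon^{22}I$. This shows that $\lambda_S-\pi$, $\lambda-\lambda^*$ and $y-x^*$ are all $O_Q(\varepsilon^{18})$.

Let $z^*=H(Ux^*+b)$. It vanishes on $S$. By Eqs. (7) and (8), it has the same strict signs as $z$ outside $S$. So $z^*_+=D_Sz^*$, which means that $z^*$ solves Eq. (1) and $z^*=z(x^*;b)$.

If $N\in S$, then $c(x^*;b)=0$. If $N\notin S$, then $c(x^*;b)<0$, because $z_N\le\alpha$ and $|z_N|>\varepsilon/2$.

By construction, $v-x^*=U^T\lambda^*$, and $\lambda^*_i=(W^T\lambda^*)_i\mathbf 1\{z_i^*>0\}$ outside $S$. In particular, $\lambda_N^*=0$ if $N\notin S$. On $S$, the slack in Eq. (9) absorbs the error $O_Q(\varepsilon^{18})$. Thus $\lambda^*$ is a certificate.

**Totals.** The failure probabilities sum to $p_0+n/Q^2+O_Q(\varepsilon_1^{1/2})\le p_0+p$. The distance bound follows from Lemma 1.2 at level 1 and from $y-x^*=O_Q(\varepsilon^{18})$.

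There are at most $\prod_jT_j\le1/\alpha$ descent moves, and each costs $\alpha^{-O(1)}$. Finally, $1/\alpha=Q^{C_040^{J+1}}$ and $J=O(\sqrt{\log N})$. ∎

### B Proving Thm. 2

The variant replaces the walk by a proximal step, which pulls the trial input toward the current adversarial point. This localizes the search more cheaply, but recovers the input only approximately.

**Parameters.** Let $q=Q^{-C_0}$, $J=\lfloor\log_2N\rfloor+3$, $h_0=r_0=1$ and $\gamma_j=q^{7j}$. For $1\le j\le J$, put

$$h_j=q^7r_{j-1},\quad\kappa_j=\frac{h_j}{h_{j-1}},\quad T_j=\frac1{\kappa_j\gamma_j^2},\quad d_j=\frac{q^6r_{j-1}}{T_j},\quad r_j=qd_j=\kappa_j\gamma_j^2h_j,$$

and put $\alpha=h_{J+1}=r_J^2$. Since $\kappa_{j+1}=q^7\gamma_j^2\kappa_j$, we have $\kappa_j=q^{O(j^2)}$ and $h_j=q^{O(j^3)}$. Hence $\prod_jT_j$ and $1/\alpha$ are $Q^{O(\log^3N)}$, which gives the running time.

**Procedure.** Step $t$ of a level-$j$ call with input $v$ now passes down the input

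$$v'=x^{(t)}+\kappa_j(v-x^{(t)})+\zeta,\qquad\zeta\ \text{uniform on }[-\gamma_jh_j,\gamma_jh_j]^n.$$

The bias is lowered and dithered as before. The next point $x^{(t+1)}$ is whichever of $x^{(t)}$ and $y^{(t)}$ is closer to $v$. The top call uses $v=x_0$, and only the bias is shifted in advance.

**Invariants.** By induction, the bias displacement of a level-$j$ call has norm at most

$$T_jd_j+O_Q(r_j)\le2q^6r_{j-1},$$

and it depends only on the random draws. As in Thm. 1, at a cost of $2q^6/\sigma+p_0$ in probability, we may take the starting bias to be fixed, with $x_a$ adversarial. The feasibility argument of Lemma 1.2 is unchanged, since $\alpha+O_Q(r_j)<d_j/2$.

Every call at level $j+1$ has $\|x-v\|/h_j\le R+\sqrt n\sum_{l\ge1}\gamma_l\le Q$. Also, the output of a level-$j$ call satisfies $\|y-v\|\le\|x-v\|+3Qh_j$. This holds at level $J+1$ by Lemma 1.1(a). If it holds at level $j+1$, then $\|y^{(t)}-x^{(t)}\|\le2Qh_j+3Qh_{j+1}\le3Qh_j$, which gives it at level $j$.

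**Localization.** Let $u=y^{(t)}-x^{(t)}$. Square the distance bound for the inner call and use $h_{j+1}\le\gamma_j^2h_j$ to obtain

$$\|u\|^2\le2u^T(v'-x^{(t)})+O_Q(\gamma_j^2h_j^2).$$

Substitute the definition of $v'$, and use $2u^T\zeta\le\frac12\|u\|^2+2\|\zeta\|^2$ and $\kappa_j\le\frac14$. Then

$$\kappa_j\big(\|x^{(t)}-v\|^2-\|x^{(t+1)}-v\|^2\big)\ge\tfrac14\|u\|^2-O_Q(\gamma_j^2h_j^2).$$

Sum over $t<T_j$ and note that $\kappa_jh_{j-1}^2/T_j=\gamma_j^2h_j^2$. In the notation for terminal calls, this gives $\mathbb E\|y-\bar x_j\|^2=O_Q(\gamma_j^2h_j^2)$. So, except with probability $O_Q(q)$, we have $\|y-\bar x_j\|\le\gamma_jh_j/q$ for all $j$.

On this event, with $v_0=x_0$, the definition of $v_j$ gives

$$\frac{y-v_j}{h_j}=\frac{y-v_{j-1}}{h_{j-1}}+O_Q(\gamma_j/q).$$

Telescoping and applying Lemma 1.1(b), we get

$$v_j=y+\frac{h_j}{h_J}U^T\lambda+O_Q(q^6\gamma_jh_j)\qquad(0\le j<J). \tag{11}$$

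Define $S_j$ with threshold $h_j$ in place of $\varepsilon_j$. Then Eq. (7) holds with the same replacement.

**Counting.** Fix $1\le j\le J-2$ and take the type used in Lemma 1.5. Apply Lemma 1.4(b) to the multiplier $(h_j/h_J)\lambda$, with

$$a_1=2h_{j+1}=2q^7r_j,\qquad a_2=\alpha h_j/h_J\le q^7\gamma_jh_j.$$

By Eq. (11) and $\|b-b_j\|\le2q^6r_j$, the parameter $\theta_j$ is within $O_Q(q^6)$ half-widths of the subspace of this type, in every coordinate.

Given $\mathcal G_j$, each fixed type with $|E|=k$ thus has probability at most $q^{5k}$. The union over $k\ge1$ and $m\le2k$ has probability at most $\sum_k(N+1)(2N)^{3k}q^{5k}\le2q$. Outside these events, $m_{j+1}\le m_j/2$ for all $j$. Since $2^{J-2}>N$, we obtain

$$S:=\{i:|z_i|\le2h_J\}=S_J=S_{J-1}.$$

**The final point.** Define $H$ and $A$ by Eq. (5), and put $h=h_{J-1}$, $r=r_{J-1}$. Eq. (8) now holds with error $O_Q(h_J)$. We exclude two events, conditioning on $\mathcal G_{J-1}$ as before.

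First, suppose a unit vector $u$ has $\|A^Tu\|\le qr/h$. Since $\|y-\bar x_{J-1}\|\le h$, it follows that $u^T\big(A\bar x_{J-1}+(Hb_{J-1})_S\big)=O_Q(qr)$. By Lemma 1.4(c), this has probability $O_Q(q)$.

Second, suppose $|\lambda_i-s_i\mu_i|\le\sqrt\alpha$ for some $i\in S$ and $s_i\in\{0,1\}$. Apply Lemma 1.4 to $(h/h_J)\lambda$, with $E=\{i\}$ and $a_2=\sqrt\alpha\,h/h_J\le q^7\gamma_{J-1}h$. Together with Eq. (11), it shows that this also has probability $O_Q(q)$.

Outside these events Lemma 1.1(c) applies, because $qr/h\ge\sqrt\alpha$. It gives Eq. (9) with slack $\sqrt\alpha$. Let $x^*$ be the projection of $y$ onto $\{x:Ax+(Hb)_S=0\}$, and set

$$\lambda^*=H^T\lambda_S/h_J,\qquad x_0'=x^*+U^T\lambda^*.$$

Then $x^*-y=O_Q\big(h_Jh/(qr)\big)=O_Q(q^6h)$, so no sign outside $S$ changes. As in the proof of Thm. 1, $x^*$ is adversarial and $z(x^*;b)$ vanishes exactly on $S$.

By the first part of Eq. (10), $h_J\lambda^*=\lambda+O_Q(\alpha)$. Hence $\lambda^*$ is a certificate for the input $x_0'$. Finally, Eq. (11) with $j=0$ gives $\|x_0'-x_0\|=O_Q(q^6)\le\gamma$. The total failure probability is $p_0+O_Q(q)\le p_0+p$. ∎

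### C Proving Thm. 3

Delete isolated vertices, and number the edges $e=1,\dots,M$. Replace each weight $w_e$ by $2^Mw_e+2^{e-1}$. Every signed sum of a nonempty set of the new weights is nonzero, and a locally maximal cut for the new weights is locally maximal for the old ones.

Scale the weights to have sum $1/4$, and let $w_0$ be the scaling factor. Every such signed sum now has absolute value at least $w_0$. Put $\eta=w_0/2$ and

$$g(s)=\sum_i(|s_i|-1)_+-\sum_{e=\{i,j\}}w_e|s_i-s_j|,\qquad c(u,t)=\eta\big(g(u/\eta)-t\big).$$

The function $c$ is a one-hidden-layer ReLU network with weights at most $1$ in absolute value, so its gain is polynomial. Take $\bar x_0=(0,-3)$. The point $(0,1)$ is adversarial.

Let $x_0=(u_0,t_0)$ be within distance $1$ of $\bar x_0$, and let $(\eta s,t)$ be a local optimum. Since $g\ge-1/2$ everywhere, we have $t-t_0\ge3/2$. Hence $t=g(s)$, for otherwise $t$ could be lowered.

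Now move one coordinate $s_i$ at unit speed, keeping $t=g(s)$. Suppose the move lowers $g$ at rate at least $w_0$, and that either $|s_i|\le1$ or the move is toward zero. Then half the squared distance to $x_0$ changes at rate at most $-\frac32w_0+2\eta<0$. So no such move exists at a local optimum.

If $|s_i|>1$, moving toward zero lowers $g$ at rate at least $3/4$, which is excluded. If $|s_i|<1$, then $g$ is locally concave in $s_i$, and both one-sided derivatives are signed sums of the incident weights. One direction then lowers $g$ at rate at least $w_0$, which is also excluded. Hence every $s_i$ equals $\pm1$.

At such a point, moving $s_i$ toward zero changes $g$ at a rate equal to the cut weight at vertex $i$ minus the uncut weight at $i$. This rate is a signed sum, so it must be positive. Therefore no single-vertex move improves the cut $s$. ∎
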